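# Storage and Delay in Uncoded Buffer-Limited MANETs with I.I.D. Mobility: A Turán-Type Bound, Asymptotically Attained by Three Hops at Moderate Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact throughput and delay formulas for buffer-limited mobile ad hoc networks (MANETs) describe particular two-hop schemes. This paper asks what the best uncoded protocol can do. The network is cell-partitioned, with $n\to\infty$ nodes, a fixed average of $d$ nodes per cell, i.i.d. mobility and free control messages. We model the relay buffers as a graph and prove a lower bound on the mean occupancy needed for a given rate. The bound is a polygon with corners at occupancy $n/(2k)$ and rate $\mu_k=[1-e^{-d}(1+d/k)^k]/d$. A three-hop scheme attains every corner at which $\mu_k$ is at most two thirds of the infinite-buffer capacity. For these corners we obtain the limiting throughput capacity with buffer size $n/(2k)$, and the least end-to-end (E2E) delay of single-copy protocols at rates approaching $\mu_k$. At every rate below the highest such corner we obtain their least delivery delay. Finally, attaining the bound requires three transmissions per packet. Two-hop relaying therefore never attains it, and no uncoded protocol does above two-thirds load.

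## I. Introduction

Node mobility lets a MANET carry a constant rate per flow however large the network becomes [1]. The price is that packets wait a long time in the buffers of relays. It is therefore important to know how much storage and delay a given rate requires.

With unlimited buffers, Neely and Modiano [2] found the exact capacity of the cell-partitioned network and showed that two-hop relay (2HR) routing achieves it. They also computed the delay of that scheme, and proved that delay divided by rate is $\Omega(n)$ for all routing protocols. Urgaonkar and Neely [3] extended the capacity result to Markov mobility.

With limited buffers, Herdtner and Chong [4] and Zhang *et al.* [5] obtained scaling laws. Liu *et al.* [6] modeled the E2E delay of a handshake-based 2HR (H2HR) scheme with relay buffer size $B$. They derived its throughput
$$p_{sd}+p_{sr}\frac{B}{n-2+B},\tag{1}$$
where $p_{sd}$ and $p_{sr}$ are the probabilities that a node attempts a direct and a source-to-relay transmission. Related papers optimize the ratio between the two hops [7] and add a limited source buffer [8].

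These results show that a constant rate calls for $B=\Theta(n)$. They leave open how far (1) and its delay formula are from the optimum in that regime, and whether two hops remain the right choice. Under i.i.d. mobility every relay is equally likely to meet a destination, so moving a packet between relays appears useless. However, a cell carries only one packet per slot. Stored packets compete for delivery, and the competition depends on how they are arranged among the relays.

We study this question for uncoded protocols under i.i.d. mobility and fixed node density, optimizing both routing and scheduling. There are three contributions.

- We bound the rate of every such protocol by an explicit function of its mean relay occupancy. This gives an upper bound on throughput capacity and a lower bound on the delay of single-copy protocols.
- We construct a three-hop scheme that asymptotically attains the bound at each corner up to two-thirds load. Time sharing between these corners gives the least single-copy delivery delay. At the density $d=2$ used in [6], the limiting capacity with $B=n/16$ is about 11.1 times (1), and the limiting capacity is determined within 1.1% for every smaller linear buffer size.
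- We prove that attaining the bound takes one relay-to-relay transmission per packet. Hence two hops are strictly suboptimal wherever our scheme attains the bound, and the bound is not attained above two-thirds load.

The combinatorial tools are classical. The upper bound rests on a theorem of Bollobás [9]; related inequalities for independent sets appear in [10], [11]. The scheme refills buffers by a random greedy matching in the tradition of Rödl [12], which we analyze by the differential equation method [13].

Section II gives the model and the scheme, and Section III analyzes the relay buffers. Section IV derives the capacity and delay results. Section V treats two-hop relaying and heavy load. Sections VI and VII give numerical values and conclusions.

## II. Preliminaries

### A. Basic Assumptions

All results use the following assumptions.

- **(A.i)** Time is slotted. There are $n$ nodes and $M=m^2\ge2$ cells. Limits are taken as $n\to\infty$ with $n/M\to d\in(0,\infty)$.
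- **(A.ii)** The network starts empty. Each node generates packets by an independent Bernoulli process of rate $\lambda$.
- **(A.iii)** Node $i$ sends to $\varphi(i)$, where $\varphi$ is any derangement. *Flow $j$* means the flow with destination $j$.
- **(A.iv)** In a slot, each cell carries at most one packet, from one of its nodes to one other.
- **(A.v)** The cells occupied by the nodes are uniform and independent over nodes and slots.

This is the cell-partitioned network of [2], [6] with i.i.d. mobility.

### B. Buffer Constraint

As in [6], a node has an unlimited source buffer and a relay buffer of $B$ packets shared by all other flows.

A *protocol* stores and forwards whole, uncoded packets. It may choose the communicating pair in each cell, use any number of hops, and copy or discard packets. It may use the entire past and present of the network, but not future positions. Control messages are free.

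Transmissions are of type S-D, S-R, R-D or R-R. Here S and D are the source and destination of the transmitted packet, and R is any other node. A protocol is *two-hop* if it makes no R-R transmission. It is *single-copy* if each packet is in at most one relay buffer at a time; the source may keep a backup. H2HR has both properties.

### C. Group-Based 3HR Scheme

Give each of a Poisson$(d)$ number of nodes one of $k$ labels uniformly at random. Some two of them share a label with probability $d\mu_k$, where
$$\mu_k=\frac1d\left[1-e^{-d}\Big(1+\frac dk\Big)^k\right].\tag{2}$$
The sequence $\mu_k$ decreases to zero. The infinite-buffer capacity of [2] tends to $\mu_{\max}=\mu_1/2$. Define
$$k_0=\min\{k:\mu_k\le\tfrac23\mu_{\max}\}.$$
Comparing only the first two nodes shows that $\mu_k>\mu_1/k$ for $k\ge2$. Thus $\mu_2>\mu_{\max}$ and $k_0\ge4$.

The group-based three-hop relay (G3HR) scheme has fixed parameters $k\ge k_0$, $\theta\in(0,1]$ and $\eta\in(0,1/4)$.

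*Groups.* List the nodes along the cycles of $\varphi$, one cycle after another. Cut the list into $k$ consecutive groups whose sizes differ by at most one. A node is *special* if its destination is in another group. Fewer than $2k$ nodes are special. A cell is *mixed* if it contains at least two nodes, all from different groups.

*Carriers.* Each pair within a group independently becomes an arc with probability $\theta$ and receives a random direction. The arcs are then fixed. An arc $v\to j$ makes $v$ a *carrier* for flow $j$, and $v$ reserves one buffer space for that flow.

*Constants.* Put
$$g=e^{-d/k}\sum_{i\ge0}\frac{(d/k)^i}{i!}(1-\theta)^{\binom i2},\qquad \sigma=\frac{1-g^k}{d},\qquad \nu=\mu_1-\mu_k.\tag{3}$$
Then $\sigma\le\mu_k\le\nu/2$, and $\sigma=\mu_k$ when $\theta=1$. Time is divided into frames of $\tau=\lfloor n^{3/4}\rfloor$ slots. Put
$$\tau_1=\lfloor\sigma\tau/\nu\rfloor\le\tau/2,\qquad w=\lfloor(1-\eta)\sigma\tau\rfloor,\qquad n'=n(1-1/k),$$
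$$\gamma=\frac{1-\eta}{(1+\eta)\tau_1},\qquad x_t=1-\gamma t,\qquad K_t=\frac{(1+\eta)\sigma^2\tau^2x_t^2}{n'}.$$

A packet moves from its source to a temporary *courier*, then to a carrier, and then to its destination. The set $U_j$ contains the current couriers of flow $j$. The set $V_j$ contains its carriers that await a refill.

**Algorithm 1: one frame of G3HR**

1. For each $j$, set $U_j=\emptyset$ and let $V_j$ be the set of carriers marked for $j$ in the previous frame.
2. Mixed cells execute Procedure 1 in the first $\tau_1$ slots. They execute Procedure 2 in the next $\tau_1$ slots, which are numbered $t=0,\dots,\tau_1-1$.
3. In every slot, each cell containing an arc executes Procedure 3.
4. At the end, the couriers discard their remaining packets. The sources are informed and return these packets to the heads of their queues.

**Procedure 1: S-R transmission**

1. Choose the transmitter uniformly among the special nodes of the cell, or among all its nodes if none is special. Let $j$ be the transmitter's destination.
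2. Choose a receiver $u$ uniformly among the other nodes of the cell.
3. If $u$ is outside the group of $j$, $u\notin U_j$ and $|U_j|<w$, send $u$ the oldest waiting packet and add $u$ to $U_j$. If no packet is waiting, use a blank.

**Procedure 2: R-R transmission**

1. Choose an ordered pair $(u,v)$ of the cell uniformly. Flow $j$ is *eligible* if $u\in U_j$ and $v\in V_j$. Let $N_{uv}$ be the number of eligible flows.
2. If $N_{uv}\le K_t$, select at most one flow, each eligible flow having probability $1/K_t$. Otherwise stay idle.
3. If $j$ is selected, move its packet from $u$ to the reserved space at $v$. Remove $u$ from $U_j$ and $v$ from $V_j$.

**Procedure 3: R-D transmission**

1. Choose an arc $v\to j$ of the cell uniformly. Node $v$ delivers the content of its reserved space, if any.
2. If $v\notin V_j$ and fewer than $w$ carriers have been marked for $j$ in this frame, mark $v$ for $j$.

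A marked space is empty and remains so until the next frame. Hence Procedure 2 never overwrites a packet.

### D. Definitions

**Throughput Capacity:** A protocol *supports* $\lambda$ if each flow delivers an expected $\lambda t-o(t)$ distinct packets by slot $t$. The capacity $\mu$ is the supremum of the rates supported by protocols with buffer size $B$.

**Mean Occupancy:** $\overline L$ is the upper long-run time average of the expected number of undelivered packets per relay buffer, counting copies.

**Delivery Delay:** $D$ is the time from the first transmission of a packet to its delivery. In [6] this clock starts when the packet reaches the head of its queue, so our lower bound also applies to that definition.

**End-to-end Delay:** $T$ is the time from the generation of a packet to its delivery.

Mean delays are defined through Little's law. They equal the upper time average of the expected number of packets in the relevant stage, divided by $n\lambda$. Therefore
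$$\overline L\le B,\qquad\text{and for single-copy protocols}\quad \overline L\le\lambda\,\mathbb E\{D\}\le\lambda\,\mathbb E\{T\}.\tag{4}$$

## III. Relay Buffer Analysis

We first bound the delivery rate of an arbitrary protocol in terms of its stored packets. We then show that G3HR keeps its reserved spaces supplied.

### A. Graph Modeling

A pair of nodes *holds* a packet if one of them has an undelivered packet for the other in its relay buffer. The *storage graph* $G_t$ consists of the pairs holding a packet at the start of slot $t$, together with all source-destination pairs.

A cell can make a delivery only if it contains an edge of $G_t$. Let $i_r(G)$ be the number of independent $r$-sets of a graph $G$. The positions in slot $t$ are independent of $G_t$. Given $G_t$, the expected number of deliveries in that slot is therefore at most
$$M\left[1-\Big(1-\frac1M\Big)^n\sum_r \frac{i_r(G_t)}{(M-1)^r}\right].\tag{5}$$

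### B. Reduction to Equal Groups

For a graph $G$ with $n$ vertices and $e(G)$ edges, put $s(G)=(2e(G)+n)/n^2$. Let $\chi(G)$ be the fraction of ordered triples $(a,b,c)$ that form an induced path with middle vertex $b$.

The first part of the next lemma is the theorem of Bollobás [9]. Its last inequality comes from Goodman's triangle count [14]. Appendix A recalls the proofs.

**Lemma 1.** *For every graph $G$ on $n$ vertices there is a random integer $\kappa\in\{1,\dots,n\}$ such that, as polynomials in $z$,*
$$\sum_r i_r(G)(z/n)^r=\mathbb E\{(1+z/\kappa)^\kappa\}.$$
*Moreover, $\mathbb E\{1/\kappa\}=s(G)$ and $\chi(G)\le2\operatorname{Var}(1/\kappa)$.*

Let $C(\beta)$ be the function that is linear between consecutive *corners* $(1/(2k),\mu_k)$, with $C(0)=0$ and $C(\beta)=\mu_1$ for $\beta\ge1/2$. Write $C^{-1}$ for the inverse of its restriction to $[0,1/2]$. Also put
$$f_n(s)=\frac Mn\left[1-\Big(1-\frac1M\Big)^n\Big(1+\frac{ns}{M-1}\Big)^{1/s}\right],\qquad f(s)=\frac{1-e^{-d}(1+ds)^{1/s}}{d}.$$

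**Lemma 2.** *Every protocol that supports $\lambda$ satisfies*
$$\lambda\le f_n\Big(\frac{2\overline L+3}{n}\Big)\qquad\text{and}\qquad\lambda\le C(\overline L/n)+o(1).\tag{6}$$
*The first bound holds for every $n$. The error term in the second does not depend on the protocol.*

*Proof.* For $a>0$, the function $(1+as)^{1/s}=\exp\int_0^a(1+xs)^{-1}dx$ is decreasing and strictly convex in $s$. Hence $f_n$ and $f$ are increasing and strictly concave, and $f_n\to f$ uniformly on $[0,1]$. Since $\mu_k=f(1/k)$, the function $C$ is concave.

Choose $t$ uniformly in $\{1,\dots,t_0\}$, and then draw $\kappa$ from Lemma 1 applied to $G_t$. By (5), the expected number of deliveries in slot $t$ is at most $n\,\mathbb E\{f_n(1/\kappa)\}$. The number $e(G_t)$ is at most $n$ plus the number of stored undelivered packets. Thus
$$\limsup_{t_0\to\infty}\mathbb E\{1/\kappa\}\le(2\overline L+3)/n.$$
Jensen's inequality gives the first bound.

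Now let the horizon $t_0$ grow sufficiently fast with $n$. We then call $t$ a *typical slot*. The same estimates give
$$\lambda-o(1)\le\mathbb E\{\mu_\kappa\}\le C\Big(\mathbb E\Big\{\frac1{2\kappa}\Big\}\Big),\qquad \mathbb E\Big\{\frac1{2\kappa}\Big\}=\frac{\mathbb E\{s(G_t)\}}2\le\frac{\overline L}n+o(1).\tag{7}$$
This proves the second bound. ∎

A sequence of protocols is *tight at* $\lambda\in(0,\mu_{\max}]$ if it supports rates $\lambda_n\to\lambda$ with $\overline L/n\to C^{-1}(\lambda)$. We allow $n$ to run through a subsequence. Tightness strongly restricts the storage graph.

**Lemma 3.** *Consider a sequence tight at $\lambda$ and a typical slot $t$. Then $\chi(G_t)\to0$ in probability. If $\mu_{k+1}<\lambda<\mu_k$, the distance from $s(G_t)$ to $\{1/(k+1),1/k\}$ also tends to zero in probability.*

The proof is in Appendix B.

### C. Refilling the Reserved Spaces

Call a frame of G3HR *good* if every flow has $|U_j|=w$ after the S-R phase and $|U_j|\le2\eta w$ after the R-R phase.

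**Lemma 4.** *Fix $k\ge k_0$, $\theta$ and $\eta$. The arcs can be chosen so that the following hold.*

1. *Each node reserves at most $(\theta/(2k)+o(1))n$ spaces.*
2. *Each frame $i\ge2$ is good with conditional probability $1-o(1)$, uniformly over the history preceding frame $i-1$.*

**Lemma 5.** *Fix $k\ge k_0$, $\theta$ and $0<\lambda<\sigma$. For small enough $\eta$ and large $n$, G3HR is a single-copy protocol that supports $\lambda$. Both its buffer requirement and $\lambda\,\mathbb E\{T\}$ are at most $(\theta/(2k)+o(1))n$.*

The proofs are in Appendices C and D.

## IV. Delay Analysis

We first determine which rates a given buffer size can support, and then turn to delay.

### A. Throughput Capacity

**Theorem 1.** *Assume (A.i)–(A.v), and let $B/n\to\beta>0$. The capacity $\mu$ over uncoded protocols satisfies $\limsup\mu\le C(\beta)$. For every $k\ge k_0$ the following also hold.*

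*(a) If $\beta=1/(2k)$, then $\mu\to\mu_k$.*

*(b) If $1/(2k+2)<\beta<1/(2k)$, then*
$$\frac{C(\beta)}{1+d/(3k^2)}\le\liminf\mu\le\limsup\mu<C(\beta).$$

*Proof.* The general upper bound follows from (4) and (6).

For the lower bounds, apply Lemma 5 with $\theta<2k\beta$ and let $\theta\uparrow2k\beta$. By continuity, $\liminf\mu$ is at least the value of $\sigma$ at $\theta=2k\beta$. In case (a) this value is $\mu_k$. Appendix E shows that in case (b) it is at least $C(\beta)/(1+d/(3k^2))$.

Suppose that $\mu\to C(\beta)$ along a subsequence in case (b). By (4) and (6), there is then a sequence of protocols with buffer size $B$ that is tight at $C(\beta)$. Its storage graphs always satisfy $s(G_t)\le(2B+3)/n$, and this bound tends to $2\beta<1/k$. Lemma 3 forces $s(G_t)\to1/(k+1)$ in probability. Now (7) gives $C(\beta)\le\mu_{k+1}$, a contradiction. ∎

**Remark 1.** In this range the capacity touches the polygon at its corners and lies strictly below it in between. Unlike (1), it is therefore not asymptotically concave in the buffer size.

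### B. Delivery Delay and End-to-end Delay

**Theorem 2 (Main result).** *Assume (A.i)–(A.v), and consider uncoded single-copy protocols.*

*(a) For any buffer size, protocols that support rates $\lambda_n\to\lambda\in(0,\mu_{\max}]$ satisfy*
$$\mathbb E\{T\}\ge\mathbb E\{D\}\ge(1-o(1))\,\frac{C^{-1}(\lambda)}{\lambda}\,n.$$

*(b) Let $0<\lambda<\mu_{k_0}$, and choose $k$ with $\mu_{k+1}\le\lambda<\mu_k$. There are protocols with $B=(1+o(1))n/(2k)$ that support $\lambda$ and have*
$$\mathbb E\{D\}=(1+o(1))\,\frac{C^{-1}(\lambda)}{\lambda}\,n.$$

*(c) For each $k\ge k_0$, there are protocols with $B=(1+o(1))n/(2k)$ that support rates $\lambda_n\to\mu_k$ and have*
$$\mathbb E\{T\}=(1+o(1))\,\frac{n}{2k\mu_k}.$$

*Proof.* Part (a) follows from (4) and (6). For (c), apply Lemma 5 with $\theta=1$, and let $\lambda_n\uparrow\mu_k$ and $\eta\downarrow0$ sufficiently slowly. Part (a) supplies the matching lower bound.

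For (b), choose $a\in(0,1)$ with $\lambda'=a\mu_k+(1-a)\mu_{k+1}>\lambda$. Set $\theta=1$ and repeat the following round.

1. Run $\lfloor an\rfloor$ frames of G3HR with $k$ groups, and then drain the carriers.
2. Run $\lfloor(1-a)n\rfloor$ frames with $k+1$ groups, and drain again.

A drain executes only Procedure 3 until every arc has been chosen, and then clears all marks. An arc is chosen whenever its two ends are alone in a cell, which has probability $\Omega(1/n)$. A drain therefore has mean length $O(n\log n)=o(n\tau)$ and a finite second moment.

Because blanks are used, the sets $U_j$ and $V_j$ do not depend on the queues. Their evolutions in different rounds are i.i.d. Let $S\le n\tau$ be the sum of $(1-2\eta)w$ over the good frames of a round. Let $A$ be the number of arrivals to one flow in that round.

A flow that starts the round with backlog $Q\ge n\tau$ sends no blanks, so it delivers at least $S$ packets. In all cases its next backlog is at most $\max(Q,2n\tau)+A-S$. By Lemma 4,
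$$\mathbb E\{S\}\ge(1-3\eta-o(1))\lambda'n\tau,\qquad \mathbb E\{A\}=(\lambda+o(1))n\tau.$$
For small $\eta$, the excess of the backlog over $2n\tau$ is dominated by a reflected random walk with negative drift and finite variance. Its mean is bounded in time, so $\lambda$ is supported.

The oldest packets are sent first. Hence each flow has at most $\tau$ packets that have been transmitted but have not reached a carrier. Every other transmitted and undelivered packet occupies a reserved space. Averaging over a round gives
$$\lambda\,\mathbb E\{D\}\le\Big(\frac a{2k}+\frac{1-a}{2k+2}+o(1)\Big)n=\big(C^{-1}(\lambda')+o(1)\big)n.$$
Let $\lambda'\downarrow\lambda$ and $\eta\downarrow0$ sufficiently slowly, and use (a). ∎

**Remark 2.** By (4) and (6), the protocols in (b) are tight. Thus $nC^{-1}(\lambda)$ is asymptotically the least mean occupancy for $0<\lambda<\mu_{k_0}$, even if copies are allowed. Time sharing builds up source queues, so (b) makes no claim about E2E delay.

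## V. Case Studies

We now examine two cases in which the bound cannot be attained. Both rest on the following theorem.

**Theorem 3.** *Under (A.i)–(A.v), a sequence of uncoded protocols that is tight at $\lambda$ makes on average at least $(\lambda-o(1))n$ R-R transmissions per slot.*

The proof is in Appendix F. Its idea is that a tight protocol must keep its storage graph close to a disjoint union of cliques. Deliveries remove scattered edges from these cliques, and sources meet the affected relays too rarely to restore the edges in time.

### A. Two-Hop Relaying

**Corollary 1.** *No sequence of two-hop protocols is tight. In particular:*

1. *If $k\ge k_0$ and $B/n\to1/(2k)$, the best two-hop throughput has upper limit strictly below the limiting capacity $\mu_k$.*
2. *If $0<\lambda<\mu_{k_0}$, the least delivery delay of two-hop single-copy protocols exceeds that in Theorem 2(b) by a factor bounded away from one.*

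*Proof.* A two-hop protocol makes no R-R transmission, so Theorem 3 gives the first sentence. If either numbered claim failed along a subsequence, (4) and (6) would give a tight two-hop sequence. ∎

### B. Heavy Load

**Corollary 2.** *No sequence of protocols is tight at a rate $\lambda>\frac23\mu_{\max}$.*

*Proof.* On average only $O(1)$ packets per slot are delivered by their sources. Every other delivered packet needs an S-R and an R-D transmission. By Theorem 3, a tight sequence thus makes at least $(3\lambda-o(1))n$ transmissions per slot. The expected number of cells with two or more nodes is $(2\mu_{\max}+o(1))n$. ∎

## VI. Numerical Results

We evaluate the limiting formulas at $d=2$, the density used in the experiments of [6]. These are limits as $n\to\infty$, not simulation results. Here $\mu_{\max}\approx0.1485$ and $k_0=8$, so Theorem 2(b) covers all loads up to 65% of $\mu_{\max}$.

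At $B=n/(2k)$, formula (1) tends to $\mu_{\max}/(2k+1)$. In the tuned scheme of [7], the relayed rate is at most $p_{sr}$ and at most $p_{rd}B/(n-3+B)$, where $p_{rd}$ is the probability of an R-D attempt. Since $p_{sr}+p_{rd}\to2\mu_{\max}$, its limiting throughput is at most $\mu_{\max}/(k+1)$.

H2HR cannot support $\mu_k$ with this buffer size. For delay we therefore use its infinite-buffer formula from [6], which is asymptotic to $n/(\mu_{\max}-\mu_k)$.

| $B/n$ | Capacity $\mu_k$ | H2HR throughput | Bound for [7] | Least single-copy $\mathbb E\{T\}/n$ | H2HR $\mathbb E\{T\}/n$, $B=\infty$ |
|---|---|---|---|---|---|
| 1/16 | 0.0967 | 0.0087 | 0.0165 | 0.647 | 19.3 |
| 1/32 | 0.0545 | 0.0045 | 0.0087 | 0.573 | 10.6 |
| 1/64 | 0.0291 | 0.0023 | 0.0045 | 0.537 | 8.4 |

Most of the gain comes from choosing a useful pair in each cell, whereas H2HR chooses at random. At $B=n/16$, a random storage graph of the same density would give $0.0922$ per flow in (5). The group structure supplies the remaining 5%. Between corners, the factor in Theorem 1(b) is less than $1.011$.

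## VII. Conclusion

For uncoded protocols in the cell-partitioned MANET with i.i.d. mobility, an extremal problem on graphs bounds the storage needed for a given rate. Up to the rate $\mu_{k_0}$ this bound is asymptotically exact. It is attained by storing packets within equal groups, and maintaining those groups requires a third hop.

Between corners, the least E2E delay remains open, and the capacity is determined only within the factor $1+d/(3k^2)$. The optimum above $\mu_{k_0}$ and the exact two-hop optimum also remain open. The bounds proved here do not cover network coding or correlated mobility.

## Appendix A: Proof of Lemma 1

We use the standard weighted symmetrization argument; see [15, Ch. 16]. For a probability vector $y$ on the vertices, let
$$Z_y(z)=\sum_{I\text{ independent}}z^{|I|}\prod_{v\in I}y_v.$$
Let $\Phi$ be any linear functional on polynomials of degree at most $n$. Among the minimizers of $\Phi(Z_y)$, choose one with smallest support. Take $u,v$ in the support, and vary their weights with $y_u+y_v$ fixed.

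If $u$ and $v$ were adjacent, $\Phi(Z_y)$ would be affine along this segment. One weight could then be set to zero without increasing it. Hence the support is an independent set.

By symmetry, $\Phi(Z_y)$ now has the form $a+by_uy_v$ along the segment. Minimality of the support forces $b<0$, and so $y_u=y_v$. Thus every linear functional is minimized at one of the polynomials $(1+z/k)^k$. By the separation theorem, every $Z_y$ lies in their convex hull. Taking $y$ uniform proves the identity.

Put $\alpha_r=r!\,i_r(G)/n^r$ and $s=s(G)$. Comparing coefficients gives $\mathbb E\{1/\kappa\}=1-\alpha_2=s$ and
$$\alpha_3=(1-s)(1-2s)+2\operatorname{Var}(1/\kappa).\tag{8}$$
Let $A$ be the adjacency matrix with ones on the diagonal, and let $a,b,c$ be independent uniform vertices. Then
$$\alpha_3=\mathbb E\{(1-A_{ab})(1-A_{bc})(1-A_{ac})\}=1-3s+2\,\mathbb E\{A_{ab}A_{bc}\}+\chi(G).$$
Cauchy–Schwarz gives $\mathbb E\{A_{ab}A_{bc}\}\ge s^2$. Comparison with (8) finishes the proof. ∎

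## Appendix B: Proof of Lemma 3

Let $\beta=C^{-1}(\lambda)$. Since $\lambda\le\mu_{\max}<\mu_2$, we have $\beta<1/4$.

Choose an increasing supporting line $\ell$ of $C$ at $\beta$. By strict concavity of $f$, we may take $\ell$ to touch just one corner if $\beta$ is a corner, and just the two neighboring corners otherwise. The gaps $\ell(1/(2i))-\mu_i$ at all other corners are bounded below by a positive constant, since they tend to $\ell(0)>0$. By (7),
$$\mathbb E\{\ell(1/(2\kappa))-\mu_\kappa\}\le\ell(\beta)-\lambda+o(1)=o(1).$$
So $\kappa$ is the index of a touched corner with probability $1-o(1)$. If $\beta$ is a corner, then $\operatorname{Var}(1/\kappa\mid G_t)\to0$ in probability, and Lemma 1 gives the claim.

Otherwise the touched indices are $k$ and $k+1$ for some $k\ge2$. Put $P_i=(1-1/i,\,(1-1/i)(1-2/i))$. The point $(\alpha_2,\alpha_3)$ of $G_t$ equals $\mathbb E\{P_\kappa\mid G_t\}$. Its distance from the chord $P_kP_{k+1}$ therefore tends to zero in probability.

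The coordinates $\alpha_2,\alpha_3$ are the edge and triangle densities of the complement of $G_t$. Razborov's theorem [16] gives a continuous function $R$ with $\alpha_3\ge R(\alpha_2)$ for every graph. The curve of $R$ passes through all the $P_i$ and is strictly concave between $P_k$ and $P_{k+1}$ for $k\ge2$.

Hence the point must approach an endpoint of the chord. This proves the claim about $s(G_t)$. By (8), $\operatorname{Var}(1/\kappa\mid G_t)$ again tends to zero in probability, and so does $\chi(G_t)$. ∎

## Appendix C: Proof of Lemma 4

All error terms are uniform over nodes and slots. Constants may depend on $d,k,\theta,\eta$.

*Step 1: one-slot probabilities.* The numbers of nodes from the $k$ groups in a cell converge to independent Poisson$(d/k)$ variables. The same holds for the other occupants when one or two specified nodes are placed in the cell.

Averaged over the choice of arcs, the expected number of cells containing an arc is thus $(\sigma+o(1))n$. The expected number of mixed cells is $(\nu+o(1))n$. The limit is symmetric in the groups, which gives two facts.

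- **(P1)** Each node is the chosen transmitter in Procedure 3 with probability $\sigma+o(1)$. It is the chosen receiver with probability $\sigma+o(1)$.
- **(P2)** Under the uniform rule of Procedure 2, each ordered pair $(u,v)$ from different groups is chosen with probability $p_{uv}=(1+o(1))\nu/n'$.

Fact (P2) does not depend on the arcs. For (P1) at a node $v$, changing the arc status of one pair changes either probability by at most $1/M$ if the pair contains $v$, and by at most $1/M^2$ otherwise. The squares of these bounds sum to $O(1/n)$.

McDiarmid's inequality and a union bound show that (P1) holds at every node for a random set of arcs, with probability $1-o(1)$. Chernoff's bound gives the required out-degrees with probability $1-o(1)$. Fix arcs with both properties.

*Step 2: the state before the R-R phase.* Consider frame $i-1$. While fewer than $w$ carriers are marked for $j$, each slot marks a new one with conditional probability at least $\sigma-o(1)-2w/M=\sigma-o(1)$. Hence frame $i$ starts with $|V_j|=w$, except with probability $e^{-\Omega(\tau)}$.

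In Procedure 1, a non-special source obtains a link with probability $\nu-o(1)$. The receiver is automatically outside the group of its destination.

A special source $a$ is the transmitter whenever it is the only special node in a mixed cell. Its link to a node $u$ of another group therefore has probability at least $2p_{au}-O(n^{-2})$. Summing over admissible $u$ gives at least $2\nu(k-2)/(k-1)-o(1)$, which exceeds $\nu$ because $k\ge4$.

Excluding receivers already used costs at most $w/M=o(1)$. Since $\nu\tau_1\sim\sigma\tau$, every flow reaches $|U_j|=w$ with probability $1-o(1)$.

By (P1) and Chernoff's bound, each $v$ belongs to at most $(1+o(1))\sigma\tau$ sets $V_j$. Given these sets, count the S-R slots in which $u$ is the chosen receiver of a non-special source of one of those flows. This count is binomial with mean at most
$$(1+o(1))\,\tau_1\cdot\sigma\tau\cdot\nu/n'=(1+o(1))\,\sigma^2\tau^2/n'=\Theta(n^{1/2}).$$
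Special flows add fewer than $2k$ to $N_{uv}$. Chernoff's bound now gives, with probability $1-o(1)$ and for all pairs simultaneously,
$$N_{uv}\le\Big(\frac1{1+\eta}+o(1)\Big)K_0.\tag{9}$$

*Step 3: drift in the R-R phase.* Condition on the conclusions of Step 2. Put
$$y_j(t)=|U_j|/w=|V_j|/w,\qquad z_{uv}(t)=N_{uv}/K_0.$$
Stop the process as soon as some $z_{uv}(t)$ exceeds $x_t^2$. Throughout the phase, $x_t\ge x_{\tau_1}=2\eta/(1+\eta)>\eta$.

Before the stop, a triple $(u,j,v)$ with $u\in U_j$ and $v\in V_j$ is used in slot $t$ with probability
$$\frac{p_{uv}}{K_t}=(1+o(1))\frac{\gamma}{wx_t^2}.$$
Summing over the $w^2y_j^2$ triples of flow $j$ gives the conditional drift
$$\mathbb E\{\Delta y_j\}=-\gamma y_j^2/x_t^2+o(\gamma).\tag{10}$$

A flow $j$ eligible for $(u,v)$ loses eligibility exactly when one of the $2wy_j-1$ triples $(u,j,\cdot)$ or $(\cdot,j,v)$ is used. At most two of these can be used in a slot. They must then involve disjoint pairs, which has probability at most $w^2/(MK_t)^2=O(\gamma^2)$. Thus
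$$\mathbb E\{\Delta z_{uv}\}=-\frac1{K_0}\sum_{j\text{ eligible}}\frac{2\gamma y_j}{x_t^2}+o(\gamma).\tag{11}$$

*Step 4: concentration.* In one slot $N_{uv}$ changes by at most 2. Any $r$ given disjoint pairs all meet with probability $M^{-r}$. Hence the decrease of $|U_j|$ in one slot has $r$th factorial moment at most $(w^2/(MK_t))^r=O(1)$, for each fixed $r$.

By Burkholder's inequality, the maxima of the martingale parts of $|U_j|$ and $N_{uv}$ have $r$th moments $O(\tau^{r/2})=O(n^{3r/8})$. Take $r=120$. Markov's inequality and a union bound show that all these martingales stay within $n^{0.4}$ of zero with probability $1-O(1/n)$. This deviation is $o(K_0)$ and $o(w)$.

On this event, (10) gives
$$|y_j(t)-x_t|\le\frac{2\gamma}{\eta^2}\sum_{t'<t}|y_j(t')-x_{t'}|+o(1).$$
Since $\gamma\tau_1<1$, the discrete Gronwall inequality yields $y_j(t)=x_t+o(1)$. Substituting into (11) gives
$$z_{uv}(t)=z_{uv}(0)-\sum_{t'<t}\frac{2\gamma z_{uv}(t')}{x_{t'}}+o(1).$$
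The sequence $z_{uv}(0)x_t^2$ satisfies the same relation. A second application of Gronwall's inequality and (9) give
$$z_{uv}(t)\le\frac{x_t^2}{1+\eta}+o(1)<x_t^2.$$
These estimates hold up to and including the stopping time, so the stop never occurs. Finally, $y_j(\tau_1)=2\eta/(1+\eta)+o(1)\le2\eta$, and the frame is good. ∎

## Appendix D: Proof of Lemma 5

G3HR is single-copy by construction. A node holds at most $\tau$ packets as a courier, so Lemma 4 gives the buffer requirement.

Fix a flow. Let $Q_i$ be the number of its packets that have not reached a carrier by the start of frame $i$. Let $A_i\le\tau$ be its arrivals in that frame, and let $b_i$ indicate that the frame is not good. Put $w'=(1-2\eta)w$ and $\xi_i=A_i+wb_i-w'$.

A good frame places at least $\min(Q_i,w)-2\eta w$ real packets at carriers. Hence $Q_{i+1}\le\max(Q_i,2w)+\xi_i$ in every frame. Iterating gives
$$Q_i\le2w+\max_{0\le r<i}(\xi_{i-r}+\dots+\xi_{i-1}).$$

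Choose $\eta$ with $(1-3\eta)\sigma>\lambda$, so that $w'-\lambda\tau=\Omega(\tau)$. The first frame contributes only $O(\tau)$ to the maximum. For the later frames, apply the Azuma–Hoeffding inequality separately to the $A_i$, the even-indexed $b_i$ and the odd-indexed $b_i$. Lemma 4 bounds the conditional means in the last two sequences by $o(1)$.

A sum of $r$ consecutive $\xi_i$ is therefore positive with probability at most $3e^{-cr}$, where $c>0$ does not depend on $n$. Such a sum never exceeds $2r\tau$. Summing over $r$ gives $\mathbb E\{Q_i\}=O(\tau)$, uniformly in $i$.

The expected number of undelivered packets is thus always at most the number of reserved spaces plus $O(n\tau)$. This is at most $(\theta/(2k)+o(1))n^2$. So $\lambda$ is supported, and division by $n\lambda$ gives the delay bound. ∎

## Appendix E: The Estimate Used in Theorem 1(b)

Let $\theta=2k\beta$. Then $\theta\ge4/5$ and $(1-\theta)/\theta<1/k$. Put $y=d/k$. We have $y\le1$, since otherwise $d\mu_k>1-(2/e)^4>1/3$, contradicting $3d\mu_k\le d\mu_1<1$.

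Put $\hat g=e^{-y}(1+\theta y)^{1/\theta}$. By concavity, $C(\beta)\le f(2\beta)=(1-\hat g^k)/d$. From (3) and $\sum_{i\ge3}y^i/i!\le y^3/3$,
$$e^yg\le1+y+\tfrac12(1-\theta)y^2+\tfrac13(1-\theta)^3y^3.$$
The fourth derivative of $(1+\theta y)^{1/\theta}$ is nonnegative, so Taylor's theorem gives
$$e^y\hat g\ge1+y+\tfrac12(1-\theta)y^2-\tfrac16(1-\theta)(2\theta-1)y^3.$$
Subtraction gives $e^y(g-\hat g)\le(1-\theta)y^3/6$. The term $i=2$ in (3) gives $e^y(1-g)\ge\theta y^2/2$. Therefore
$$\frac{1-\hat g}{1-g}\le1+\frac{(1-\theta)y}{3\theta}\le1+\frac d{3k^2}.$$
If $\hat g\ge g$, then $C(\beta)\le\sigma$ already. Otherwise $\sum_{i<k}\hat g^i\le\sum_{i<k}g^i$, so the same bound holds for $(1-\hat g^k)/(1-g^k)$. In both cases $C(\beta)\le(1+d/(3k^2))\sigma$. ∎

## Appendix F: Proof of Theorem 3

Fix $\varepsilon\in(0,1)$ and put $h=\lfloor\varepsilon n\rfloor$. Consider the window of $h$ slots starting at a typical slot $t$. Write $G=G_t$ and $G'=G_{t+h}$. The expected number of deliveries in the window is $(\lambda+o(1))nh$. We set aside four classes of deliveries, in order. Implied constants do not depend on $\varepsilon$.

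*Class 1: deliveries on source-destination pairs.* Their expected number is at most $nh/M=O(n)$.

*Class 2: deliveries on pairs with a second relevant meeting.* A pair $\{a,b\}$ is in this class if, during the window, it meets twice, or $a$ meets the source of flow $b$, or $b$ meets the source of flow $a$. Two specified distinct meetings have joint probability $M^{-2}$. The expected number of these deliveries is thus $O(n^2h^2/M^2)=O(\varepsilon^2n^2)$. All remaining deliveries occur on distinct pairs.

*Class 3: deliveries on pairs that hold two or more packets at time $t$.* Put $\beta=C^{-1}(\lambda)$. By (7), $\mathbb E\{e(G)\}\ge(\beta-o(1))n^2$. By tightness, the expected number of stored undelivered packets is at most $(\beta+o(1))n^2$. So the expected number of pairs holding two or more packets is $o(n^2)$.

*Class 4: deliveries on pairs in $G\setminus G'$.* Each new edge needs a transmission, so $|G'\setminus G|\le Mh$. Since $t$ is typical, $\mathbb E\{e(G)-e(G')\}=o(n^2)$ by telescoping. Hence
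$$\mathbb E\{|G\setminus G'|\}=O(\varepsilon n^2)+o(n^2).\tag{12}$$

We use the induced removal lemma [17] for the three-vertex path. For every $\delta>0$ there is $\delta'>0$ such that every large graph with $\chi\le\delta'$ becomes a disjoint union of cliques after at most $\delta n^2$ pairs are changed. By Lemma 3, $G$ and $G'$ thus differ in an expected $o(n^2)$ pairs from such unions $\tilde G$ and $\tilde G'$.

For a fixed set $F$ of pairs, let $Y(F)$ count the cell-slot combinations in the window in which the cell contains a pair of $F$. Its mean is at most $h|F|/M$. It depends on $nh$ independent positions, each of which can change it by at most one. McDiarmid's inequality gives
$$\Pr\{Y(F)>h|F|/M+n^{7/4}\}\le e^{-2n^{3/2}}.$$
There are at most $n^{2n}$ possible sets $\tilde G\setminus\tilde G'$. With probability $1-o(1)$, the bound on $Y(F)$ holds for all of them, including the one produced by the protocol.

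Each pair changed in passing to $\tilde G$ and $\tilde G'$ accounts for at most one remaining delivery. By (12), Class 4 therefore has expected size $O(\varepsilon^2n^2)+o(n^2)$.

Now take a delivery on a pair $e$ outside all four classes. We claim that some transmission in the window gives $e$ a packet to hold.

- If $e\notin G$, such a transmission must precede the delivery.
- If $e\in G$, then $e$ starts with exactly one packet. It makes a delivery and still holds a packet at the end, since $e\in G'$. So it receives a packet in the window.

The sender is not the source of that packet, because $e$ is outside Class 2. The transmission is thus of type R-R. Different pairs give different transmissions.

The expected number of R-R transmissions in the window is therefore at least $\lambda nh-O(\varepsilon^2n^2)-o(n^2)$. Divide by $nh$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎
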